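\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\RSK}{R_{\textup{SK}}}

\begin{document}
\title{Public Communication for Secret-Key Generation\\ on Markov Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chou, Bloch, and Abbe showed that polar codes achieve the secret-key capacity of a tree of uniform bits connected by binary symmetric channels, when the eavesdropper observes only the public channel. We study how far the public communication of their scheme can be reduced without losing key rate. For trees with at least three terminals and a common crossover probability $p\in(0,1/2)$, we show that: (i) their scheme, rooted at an internal vertex, has the least rate among all non-interactive schemes; (ii) it is optimal among interactive schemes if and only if every internal vertex is adjacent to a leaf; (iii) interaction saves at most a factor $2-1/\tau$, where $\tau$ is the vertex cover number, and a two-round polar scheme with perfect secrecy approaches this factor on the path with $2\tau+1$ terminals as $p\to1/2$; (iv) for the path with six terminals, the minimum rate has an explicit formula and is not attained with any bounded number of rounds. The interactive results rest on bounds for arbitrary finite Markov trees, which involve a single source sample and coincide when all edges carry the same mutual information. Finally, for unequal crossover probabilities, we characterize the trees that need no more communication than their weakest edge alone.
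\end{abstract}

\section{Introduction}
In multiterminal secret-key generation~\cite{CN}, terminals that observe correlated sources talk over a public channel in order to agree on a key. When the sources form a Markov tree and the eavesdropper has no observation of her own, the secret-key capacity is the smallest mutual information across an edge. For trees of uniform bits connected by binary symmetric channels, Ye and Narayan~\cite{YN} achieved this capacity with syndromes of a linear code. Chou, Bloch, and Abbe~\cite[Th.~7]{CBA} did so with polar codes, perfect secrecy, and complexity $O(N\log N)$. They treat rate-limited communication for two terminals, but on the tree the public channel is free and every internal vertex sends a full syndrome. We ask how much of this communication is needed.

For two terminals, the least communication rate $\RSK$ compatible with capacity was characterized by Tyagi~\cite{Tyagi} and by Liu, Cuff, and Verd\'u~\cite{LCV}. For a binary symmetric pair, a single syndrome is optimal. For more terminals, Mukherjee, Kashyap, and Sankarasubramaniam~\cite{MKS} gave a multi-letter lower bound, left its tightness open, and noted that it appears hard to evaluate even for Markov chains. Single-letter bounds, and exact values for classes of hypergraphical and linear sources, are given in~\cite{CMKZ,CMKZ2}. Gaussian trees under quantization constraints are studied in~\cite{VK}. To our knowledge, no earlier result determines $\RSK$ for binary symmetric trees, except when it reduces to the two-terminal problem.

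Our contributions are the following.
\begin{itemize}
\item For every finite Markov tree, we bound $\RSK$ from above and below by an optimization over interactive protocols on one source sample, with no limit on the number of messages. The bounds coincide when all edges have the same mutual information.
\item For binary symmetric trees with a common crossover probability $p$ and $\iota\geq1$ internal vertices, the least non-interactive rate is $\iota H_b(p)$, which the scheme of~\cite{CBA} attains. With interaction, the least rate lies between $\tau H_b(p)$ and $\tau-1+H_b(p)$, where $\tau$ is the vertex cover number. A two-round polar scheme gives the upper bound and is exactly optimal for several families of trees.
\item For the path with six terminals and a common crossover probability, we compute $\RSK$ and show that $r$ rounds exceed it by $\Omega(1/r^2)$.
\item For arbitrary crossover probabilities, we determine when $\RSK$ equals the rate needed by the weakest edge alone. The saving over~\cite{CBA} can then be an arbitrarily large factor.
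\end{itemize}

Interaction is already known to help in other settings: for asymmetric binary pairs~\cite{LCV}, for sources designed to exhibit a hierarchy of rounds~\cite{GS}, and for an algebraic three-party problem~\cite{CR}. Here the gain appears although every pair of terminals, taken alone, is served optimally by one message. Our analysis of the six-terminal path adapts the infinite-message protocol and the concavity method developed for the AND function by Ma and Ishwar~\cite{MI} and by Braverman \emph{et al.}~\cite{BGPW}. The idea of a cubic loss per message is from~\cite{BGPW}, and concave envelopes were applied to key generation in~\cite{LCV}.

Section~\ref{sec:def} defines the problem. Section~\ref{sec:A} treats general Markov trees, Section~\ref{sec:B} binary symmetric trees, and Section~\ref{sec:C} the path with six terminals. Two lemmas are proved in the appendices.

\section{Secret-Key Generation on Markov Trees}\label{sec:def}
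We write $\llbracket a,b\rrbracket$ for an integer interval, $[x]^+\triangleq\max(x,0)$, and $p\star q\triangleq p(1-q)+q(1-p)$. The binary entropy function is $H_b$. Entropies are in bits unless stated otherwise. Superscripts index time, and $\X_v\triangleq X_v^{1:N}$.

Consider a tree with vertex set $\M\triangleq\llbracket1,m\rrbracket$, $m\geq2$, and edge set $\mathcal E$. The set of neighbors of $v$ is $\Nb(v)$. Removing an edge leaves two \emph{sides}. A source $X_\M$ on finite alphabets is a \emph{Markov tree} if its distribution is a product of nonnegative functions of the pairs $(x_u,x_w)$, $uw\in\mathcal E$. We set $I_{uw}\triangleq I(X_u;X_w)$.

\begin{defn}
In a strategy with blocklength $N$ and key rate $R$, Terminal $v$ observes its component $\X_v$ of $N$ independent source samples and has independent private randomness. In each of finitely many rounds, every terminal broadcasts a finite-valued function of its observation, its randomness, and the messages of earlier rounds. The whole communication is denoted by $\F$. Terminal $v$ then outputs a string $K_v$ of $\lfloor NR\rfloor$ bits.
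\end{defn}

As in~\cite{CBA}, agreement on a key $K$ is measured by $\mathbf P_e\triangleq\mathbb P[\exists v:K_v\neq K]$, $\mathbf L\triangleq I(K;\F)$, and $\mathbf U\triangleq\lfloor NR\rfloor-H(K)$. A pair $(R,R_p)$ is \emph{achievable} if, along a sequence of strategies with $N\to\infty$, these three quantities vanish and $\limsup H(\F)/N\leq R_p$. The secret-key capacity is $C\triangleq\min_{e\in\mathcal E}I_e$~\cite[Ex.~7]{CN}, which we assume positive.

\begin{defn}
The minimum communication rate is
$$\RSK\triangleq\lim_{\epsilon\downarrow0}\inf\{R_p:(C-\epsilon,R_p)\text{ is achievable}\}.$$
The same quantity for strategies with at most $r$ rounds is $\RSK^{(r)}$. Strategies with one round are called non-interactive.
\end{defn}

\begin{defn}
A finite-valued tuple $J=(M_1,\dots,M_\ell)$ is a \emph{transcript} for $X_\M$, with speakers $v_1,\dots,v_\ell$, if $M_k\to(X_{v_k},M_{1:k-1})\to X_\M$ for every $k$. For an edge $uw$, we set
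$$\Delta_{uw}(J)\triangleq I(X_u;X_w)-I(X_u;X_w|J).$$
\end{defn}

The definition also applies to the Markov tree $\X_\M$. Any protocol with private randomness produces a transcript. Indeed, given the source and the past messages, the private random variables remain independent, and the law of each depends on the source only through its owner's observation.

\begin{lem}\label{lem:tree}
Let $J$ be a transcript for a Markov tree, and let $s_{k,v}\triangleq I(M_k;X_v|M_{1:k-1})$.
\begin{enumerate}
\item[a)] Given $M_{1:k}$, the source is still a Markov tree. In particular, $\sum_vH(X_v|J)-H(X_\M|J)=\sum_{uw\in\mathcal E}I(X_u;X_w|J)$.
\item[b)] $s_{k,v}$ is non-increasing in $v$ along every path that starts at $v_k$.
\item[c)] $\Delta_e(J)=\sum_ks_{k,e(k)}$, where $e(k)$ is the endpoint of $e$ farther from $v_k$. Hence appending messages never decreases $\Delta_e$, and $\Delta_e(J)\leq I(J;X_v)$ for both endpoints $v$ of $e$.
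\end{enumerate}
\end{lem}
\begin{proof}
Conditioning on a message multiplies the distribution by a function of one coordinate, which gives a). Part b) is then data processing. If $v_k$ is on the side of $u$, then
$$I(X_u;X_w|M_{1:k-1})=I(X_uM_k;X_w|M_{1:k-1})=s_{k,w}+I(X_u;X_w|M_{1:k}).$$
Summing over $k$ gives the formula in c), and the last inequality follows from b).
\end{proof}

\begin{lem}\label{lem:strategy}
Along a sequence of strategies achieving $(C-\epsilon,R_p)$, the transcript $J\triangleq(\F,K_1)$ satisfies, for every vertex $v$ and edge $e$,
\begin{align}
I(J;\X_\M)&\leq N(R_p+C)+o(N),\label{eq:cost}\\
H(K_1|\F\X_v)&=o(N),\label{eq:fano}\\
\Delta_e(J)-\Delta_e(\F)&\geq N(C-\epsilon)-o(N).\label{eq:flow}
\end{align}
\end{lem}
\begin{proof}
Inequality~\eqref{eq:cost} follows from $H(J)\leq H(\F)+NC$. For $v\neq1$ we have $K_1\to(\F,\X_v)\to K_v$, so Fano's inequality gives~\eqref{eq:fano}. The case $v=1$ then follows from Lemma~\ref{lem:tree}b). Finally, $H(K_1|\F)\geq H(K|\F)-H(K|K_1)\geq N(C-\epsilon)-o(N)$. With~\eqref{eq:fano} and Lemma~\ref{lem:tree}c), this gives~\eqref{eq:flow}.
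\end{proof}

\section{Model A: General Markov Trees}\label{sec:A}
\subsection{Secret-key generation model}
The source is an arbitrary Markov tree. Define, over transcripts for one source sample,
$$\Gamma\triangleq\lim_{\epsilon\downarrow0}\inf\{I(J;X_\M):\Delta_e(J)\geq C-\epsilon\text{ for all }e\in\mathcal E\}.$$
For $m=2$, this is the interactive common information, and $\RSK=\Gamma-C$~\cite{Tyagi,LCV}. For $m>2$, a message must also reach terminals that are far from its speaker. The difficulty is to relay it in all directions without using up the key.

\subsection{Coding scheme}\label{sec:schemeA}
We first remove the private randomness from the transcript. A transcript $(\Omega,M_1,\dots,M_\ell)$ is \emph{deterministic} if $\Omega$ is independent of the source and each $M_k$ is a function of $(X_{v_k},\Omega,M_{1:k-1})$.

\begin{lem}\label{lem:det}
For every transcript $J$ and $\epsilon>0$, there are $b\in\mathbb N$ and a deterministic transcript $(\Omega,\widetilde J)$ for $X_\M^{1:b}$ such that $H(\widetilde J|\Omega)\leq b(I(J;X_\M)+\epsilon)$ and $\Delta_e(\Omega,\widetilde J)\geq b(\Delta_e(J)-\epsilon)$ for all $e$.
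\end{lem}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

Treating $b$ samples as one, fix a deterministic transcript $(\Omega,J)$ and numbers $0<\epsilon<\Delta\leq\min_e\Delta_e(\Omega,J)$. Root the tree at Terminal~$1$. Let $\pi(z)$ be the parent of $z$, with $\pi(1)\triangleq\emptyset$, and set
$$a_{k,v}\triangleq H(M_k|\Omega M_{1:k-1}X_v),\qquad a_{k,\emptyset}\triangleq H(M_k|\Omega M_{1:k-1}).$$
Thus $s_{k,v}=a_{k,\emptyset}-a_{k,v}$. The samples of $\Omega$ and all random maps below are public and mutually independent. They will be fixed at the end.

The scheme uses $B$ blocks of $n$ samples, so $N=Bn$. For each $k$ and each $z$ on the path from $v_k$ to the root, \emph{layer} $(k,z)$ of a block is a uniformly random hash of $M_k^{1:n}$ with
$$\lceil n(a_{k,\pi(z)}-a_{k,z}+2\epsilon)\rceil$$
bits. Terminal $z$ is responsible for this layer. Number the layers from $1$ to $L$, first by $k$ and then from $v_k$ toward the root, and take $B\geq L$.

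Stage $j\in\llbracket1,B+L-1\rrbracket$ conveys layer $l$ of block $j-l+1$, for every $l$ for which this block exists. If $j<L$ or $j>B$, the layers are sent in the clear. The other stages follow Algorithm~\ref{alg:stage}. There, each terminal uses its observation and the earlier layers to confine each current layer to a \emph{candidate set}, defined in Section~\ref{sec:anA}.

\begin{algorithm}
\caption{Stage $j\in\llbracket L,B\rrbracket$ for Model A}\label{alg:stage}
\begin{algorithmic}[1]
\REQUIRE A uniformly random permutation $\sigma_j$ and uniformly random functions $\xi_{j,l}$.
\STATE The root concatenates its current layers into $P_j$ and writes $\sigma_j(P_j)=(Q_j,G_j)$, where $Q_j$ has $\lfloor n(\Delta-\epsilon)\rfloor$ bits. It broadcasts $G_j$.
\FOR{every other terminal $c$, in order of increasing depth}
\STATE Terminal $c$ finds the value of $Q_j$ for which inverting $\sigma_j$ and removing the masks puts all current layers of its proper ancestors in its candidate sets.
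\STATE It broadcasts each of its own current layers $l$, masked by adding $\xi_{j,l}(Q_j)$ modulo two.
\ENDFOR
\STATE Every terminal uses $Q_j$ to recover all current layers.
\end{algorithmic}
\end{algorithm}

The string $P_j$ is long enough, since $\sum_ks_{k,1}\geq\Delta$ by Lemma~\ref{lem:tree}c).

\begin{rem}
A masked layer serves two purposes. For the parent of its sender, who knows $Q_j$, it describes $M_k^{1:n}$. For the descendants, it is a noisy observation of a codeword for $Q_j$. The second use is Maurer's conversion of a source into a channel~\cite{Maurer}.
\end{rem}

\begin{thm}\label{th:general}
For every Markov tree on finite alphabets with $C>0$,
$$\Gamma-C-\sum_{e\in\mathcal E}(I_e-C)\;\leq\;\RSK\;\leq\;\Gamma-C.$$
In particular, $\RSK=\Gamma-C$ when all edges have the same mutual information.
\end{thm}
\begin{proof}
See Sections~\ref{sec:anA} and~\ref{sec:convA}.
\end{proof}

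\subsection{Analysis of the coding scheme: Upper bound in Theorem~\ref{th:general}}\label{sec:anA}
We let $n\to\infty$ with $B$ and $\epsilon$ fixed.

\subsubsection{Candidate sets}
In a given block, Terminal $c$ lists the values of $M_k^{1:n}$ whose conditional probability given $(\Omega^{1:n},M_{1:k-1}^{1:n},X_c^{1:n})$ is at least $2^{-n(a_{k,c}+\epsilon)}$. The list has at most $2^{n(a_{k,c}+\epsilon)}$ members. The layers of $M_k^{1:n}$ that precede $(k,z)$ have at least $na_{k,z}$ bits in total, and at least $n(a_{k,z}+2\epsilon)$ bits if $z\neq v_k$. All its layers together have at least $n(a_{k,\emptyset}+2\epsilon)$ bits. By the law of large numbers and Markov's inequality, the following hold in all blocks with probability tending to one.
\begin{itemize}
\item Every list contains the true sequence, and no other member agrees with all layers of $M_k^{1:n}$.
\item For $z\neq v_k$, no other member of the list of $z$ agrees with the layers preceding $(k,z)$. Thus every terminal can compute its own layers from the earlier ones.
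\item At most $2^{n([a_{k,c}-a_{k,z}]^++2\epsilon)}$ members of the list of $c$ agree with the layers preceding $(k,z)$.
\end{itemize}
The candidate set of $c$ for layer $(k,z)$ consists of the hashes of these last members. It occupies a fraction at most $2^{-n\gamma_{k,z,c}}$ of all strings of that length, where
$$\gamma_{k,z,c}\triangleq\big[a_{k,\pi(z)}-\max(a_{k,c},a_{k,z})\big]^+.$$

\subsubsection{Reliability}
Fix $c\neq1$, and let $e$ be the edge between $c$ and $\pi(c)$. Let $z_k$ be the first proper ancestor of $c$ on the path from $v_k$ to the root. The number $\gamma_{k,z,c}$ is the length of $[a_{k,z},a_{k,\pi(z)}]\cap[a_{k,c},\infty)$. Its sum over $z$, from $z_k$ to the root, is therefore
$$a_{k,\emptyset}-\max(a_{k,c},a_{k,z_k})=\min(s_{k,c},s_{k,z_k}).$$
If $v_k$ is on the side of $c$, then $z_k=\pi(c)$. Otherwise $z_k$ lies on the path from $v_k$ to $c$. In both cases the minimum is $s_{k,e(k)}$ by Lemma~\ref{lem:tree}b). The exponents of all layers of the proper ancestors of $c$ thus add up to $\Delta_e(\Omega,J)\geq\Delta$.

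It suffices to bound the probability of a first error, so consider the execution in which all earlier decisions are correct. The true layers and the candidate sets do not depend on $\sigma_j$ or on the $\xi_{j,l}$. For a fixed $d\neq0$, the guess $Q_j\oplus d$ turns the layers of the root into a uniform string other than $P_j$, and the remaining layers into independent uniform strings. It passes the test with probability at most $2^{-n\Delta}$. By the union bound, some wrong guess passes with probability at most $2^{-n\epsilon}$. Hence all terminals recover $J^{1:N}$ with probability tending to one.

\subsubsection{Communication rate}
Each layer is conveyed once, and $\lfloor n(\Delta-\epsilon)\rfloor$ bits are withheld in each of $B-L+1$ stages. All messages have fixed lengths, and their total rate is at most
$$H(J|\Omega)-\Delta+\eta+o(1),\qquad\eta\triangleq(2L+1)\epsilon+L\Delta/B.$$

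\subsubsection{Strong secrecy and key uniformity}
Let $K$ be a two-universal hash of $J^{1:N}$ of rate $\Delta-2\eta$. Outside an event of exponentially small probability, $p(J^{1:N}|\Omega^{1:N})\leq2^{-N(H(J|\Omega)-\eta/2)}$. This exponent exceeds the combined length of $K$ and $\F$ by $N\eta/2-o(N)$. By the leftover hash lemma~\cite{DORS}, $K$ is exponentially close in variational distance to a uniform string independent of $\F$ and of all public randomness. By continuity of entropy, the average of $\mathbf P_e+\mathbf L+\mathbf U$ over the public randomness tends to zero. We fix a realization that does no worse than this average.

Finally, $\eta$ can be made arbitrarily small. Applying the scheme, through Lemma~\ref{lem:det}, to transcripts that approach $\Gamma$ gives $\RSK\leq\Gamma-C$.

\subsection{Converse: Lower bound in Theorem~\ref{th:general}}\label{sec:convA}
Two-terminal converses reveal the past of one terminal and the future of the other~\cite{Kaspi,Tyagi}. We apply this device to the two color classes of the tree and show that it controls all edges at once.

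\begin{lem}\label{lem:embed}
For every transcript $J$ for $\X_\M$, there is a transcript $J'$ for $X_\M$ such that
\begin{align}
N\,I(J';X_\M)&\leq I(J;\X_\M)+\sum_{uw\in\mathcal E}I(\X_u;\X_w|J),\label{eq:e1}\\
N\,I(X_u;X_w|J')&\leq I(\X_u;\X_w|J)\quad\text{for all }uw\in\mathcal E.\label{eq:e2}
\end{align}
It has the same speakers as $J$, after an initial message of Terminal $1$ that is independent of the source.
\end{lem}
\begin{proof}
Color the tree properly with two colors, and let $A^t$ and $B^t$ be the observations of the two classes at time $t$. Set $W_t\triangleq(A^{1:t-1},B^{t+1:N})$. With $T$ uniform on $\llbracket1,N\rrbracket$ and independent of everything else, define $X_\M\triangleq X_\M^T$ and $J'\triangleq(T,W_T,J)$. Each class meets every edge. Given $W_t$, the sample $X_\M^t$ and the $m$ vectors $(X_v^s)_{s\neq t}$ are therefore mutually independent. The terminals can thus draw their missing samples privately and then generate $J$, so $J'$ is a transcript.

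To prove~\eqref{eq:e1}, write $\mathbf A\triangleq A^{1:N}$ and $\mathbf B\triangleq B^{1:N}$, and use the identity
$$I(J;\mathbf{AB})=I(J;\mathbf A|\mathbf B)+I(J;\mathbf B|\mathbf A)+I(\mathbf A;\mathbf B)-I(\mathbf A;\mathbf B|J)$$
together with its analogue for $J'$. Since the source is memoryless,
$$I(J;\mathbf A|\mathbf B)=\sum_tI(J,A^{1:t-1},\mathbf B;A^t|B^t)\geq N\,I(J';A^T|B^T).$$
The same holds with the classes exchanged and time reversed. Hence $N\,I(J';X_\M)\leq I(J;\X_\M)+I(\mathbf A;\mathbf B|J)$. The last term is at most $\sum_vH(\X_v|J)-H(\X_\M|J)$, and Lemma~\ref{lem:tree}a) gives~\eqref{eq:e1}.

To prove~\eqref{eq:e2}, let $u$ be in the first class. Let $Y_u$ and $Y_w$ collect all observations on the two sides of $uw$. For a collection $\Sigma$ of source symbols, set $\Psi(\Sigma)\triangleq I(Y_u;Y_w|J,\Sigma)$. By Lemma~\ref{lem:tree}a), $\Psi(\emptyset)=I(\X_u;\X_w|J)$. Enlarging $\Sigma$ does not increase $\Psi$, because each symbol is a function of $Y_u$ or of $Y_w$. Moreover, $\Psi(\Sigma)=0$ if $\Sigma$ contains $X_u^s$ or $X_w^s$ for every $s$, because the conditional distribution then factors between the two sides.

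For functions $P$ of $Y_u$ and $Q$ of $Y_w$, the chain rule gives
$$I(Y_u;Y_w)+I(Y_u;Y_w|PQ)=I(P;Q)+I(Y_u;Y_w|P)+I(Y_u;Y_w|Q).$$
Apply this conditionally on $(J,B^{t+1:N})$, with $P=X_u^{1:t-1}$ and $Q=X_w^t$. The second term on the left vanishes, and monotonicity yields
$$\Psi(B^{t+1:N})\geq\Psi(W_t)+\Psi(B^{t:N}).$$
Summing over $t$ gives $\sum_t\Psi(W_t)\leq\Psi(\emptyset)$. Since $I(X_u^t;X_w^t|J,W_t)\leq\Psi(W_t)$, we obtain~\eqref{eq:e2}.
\end{proof}

Let $(C-\epsilon,R_p)$ be achievable. By~\eqref{eq:flow}, $I(\X_u;\X_w|J)\leq N(I_{uw}-C+\epsilon)+o(N)$. For large $N$, Lemma~\ref{lem:embed} and~\eqref{eq:cost} then give a transcript $J'$ with $\Delta_e(J')\geq C-2\epsilon$ for all $e$ and
\begin{equation}\label{eq:single}
I(J';X_\M)\leq R_p+C+\sum_e(I_e-C)+m\epsilon.
\end{equation}
Letting $\epsilon\to0$ completes the proof of Theorem~\ref{th:general}.

\section{Model B: Binary Symmetric Trees}\label{sec:B}
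\subsection{Secret-key generation model}
We now turn to Model~4 of~\cite{CBA}. Each $X_v$ is a uniform bit. The \emph{edge noises} $X_u\oplus X_w$, $uw\in\mathcal E$, are independent Bernoulli variables with parameters $p_{uw}\in(0,1/2)$, and they are jointly independent of any single $X_v$.

\begin{prop}[{\cite[Th.~7]{CBA}}]\label{prop:CBA}
Root the tree at an endpoint of an edge with largest crossover probability. A non-interactive polar scheme achieves $C$ with perfect secrecy. In this scheme, each vertex $v$ with children communicates at rate $\max_cH_b(p_{vc})$, where $c$ ranges over its children.
\end{prop}

Until Section~\ref{sec:ext}, we assume that $m\geq3$ and that all crossover probabilities equal $p$. We set
$$h\triangleq H_b(p),\qquad g_v\triangleq H(X_v|X_{\Nb(v)}).$$
Then $C=1-h$ and $H(X_\M)-C=mh$. Also $0<g_v\leq h$, with $g_v=h$ for a leaf. Let $\mathcal I$ be the set of internal vertices and $\iota\triangleq|\mathcal I|$. With an internal root, Proposition~\ref{prop:CBA} uses rate $\iota h$. A \emph{vertex cover} is a set of vertices that meets every edge, and $\tau$ is the least size of a vertex cover.

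\subsection{Polar coding scheme}
Let $N=2^n$, $G_N\triangleq\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$, and $\delta_N\triangleq2^{-N^\beta}$ with $\beta\in(0,1/2)$. For a memoryless pair $(D,Y)$ with $D$ binary, put $V^{1:N}\triangleq D^{1:N}G_N$ and
$$\Hc_{D|Y}\triangleq\{i\in\llbracket1,N\rrbracket:H(V^i|V^{1:i-1}Y^{1:N})\geq\delta_N\}.$$
By~\cite{Arikan,AT}, $|\Hc_{D|Y}|/N\to H(D|Y)$. Moreover, successive cancellation recovers $D^{1:N}$ from $Y^{1:N}$ and the subvector $V^{1:N}[\Hc_{D|Y}]$ with $O(N\log N)$ operations and error probability at most $N\delta_N$. Let $\Hc$ be this set for an edge noise with no side information.

Fix a vertex cover $\Sc$ and $s_0\in\Sc$. A vertex $v\notin\Sc$ has all its neighbors $u_1,\dots,u_d$ in $\Sc$. For $i\in\llbracket2,d\rrbracket$, define
$$D_{v,i}\triangleq X_{u_i}\oplus X_{u_1},\qquad\Hc_{v,i}\triangleq\Hc_{D_{v,i}|D_{v,2:i-1}}.$$
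If the noise of $vu_1$ is added to the side information, $D_{v,i}$ reduces to the noise of $vu_i$, which is independent of that side information. Since conditioning reduces entropy, $\Hc\subset\Hc_{v,i}$.

Algorithms~\ref{alg:enc} and~\ref{alg:dec} describe the scheme. The vertices of $\Sc$ send syndromes of one code, so that sums of syndromes describe sums of sources, as in~\cite{KM,YN,CBA}. Every other vertex then supplies only what is still missing about the differences between its neighbors.

\begin{algorithm}
\caption{Encoding algorithm for Model B}\label{alg:enc}
\begin{algorithmic}[1]
\STATE Round 1: every $s\in\Sc$ broadcasts $F_s\leftarrow(\X_sG_N)[\Hc]$.
\FOR{every $v\notin\Sc$, with neighbors $u_1,\dots,u_d$}
\STATE For each $i$, decode an estimate $\widehat E_i$ of $\X_{u_i}\oplus\X_v$ from $F_{u_i}\oplus(\X_vG_N)[\Hc]$.
\STATE Round 2: for $i\in\llbracket2,d\rrbracket$, broadcast $F_{v,i}\leftarrow((\widehat E_i\oplus\widehat E_1)G_N)[\Hc_{v,i}\setminus\Hc]$.
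\ENDFOR
\RETURN $K\leftarrow(\X_{s_0}G_N)[\Hc^c]$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Decoding algorithm for Terminal $c$ in Model B}\label{alg:dec}
\begin{algorithmic}[1]
\STATE For every edge $ss'$ inside $\Sc$, decode $\X_s\oplus\X_{s'}$ from $F_s\oplus F_{s'}$.
\STATE For every $v\notin\Sc$ and for $i=2,\dots,d$ in turn, decode $D_{v,i}^{1:N}$ from $F_{u_i}\oplus F_{u_1}$, $F_{v,i}$, and the estimate of $D_{v,2:i-1}^{1:N}$.
\STATE Start from $\X_c$ if $c\in\Sc$, and otherwise from the estimate $\X_c\oplus\widehat E_1$ of a neighbor's observation. Add the decoded differences along the path to $s_0$ to form $\widehat\X_{s_0}$.
\RETURN $K_c\leftarrow(\widehat\X_{s_0}G_N)[\Hc^c]$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:polar}
Assume $m\geq3$ and a common crossover probability. For every vertex cover $\Sc$, Algorithms~\ref{alg:enc} and~\ref{alg:dec} achieve $C$ in two rounds, with $\mathbf L=\mathbf U=0$ and communication rate
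$$R_\Sc\triangleq mh-\sum_{v\notin\Sc}g_v=H(X_\Sc)-C.$$
For a fixed tree, the complexity is $O(N\log N)$.
\end{thm}
\begin{proof}
See Section~\ref{sec:anB}.
\end{proof}

The next two results are converses against all strategies, linear or not.

\begin{thm}\label{th:one}
Assume $m\geq3$ and a common crossover probability. Then $\RSK^{(1)}=\iota h$.
\end{thm}
\begin{proof}
See Section~\ref{sec:one}.
\end{proof}

A transcript \emph{covers} the edge $uw$ if each of its values determines $X_u$ or determines $X_w$. Which of the two it determines may depend on the value. A transcript is \emph{covering} if it covers every edge.

\begin{thm}\label{th:cover}
Assume $m\geq3$ and a common crossover probability. Then
\begin{equation}\label{eq:cover}
\RSK=mh-\sup_{J\textup{ covering}}H(X_\M|J).
\end{equation}
Moreover, for any positive conditional distributions $q_v(x_v|x_{\Nb(v)})$, $v\in\M$,
\begin{equation}\label{eq:dual}
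\RSK\geq mh-\mathbb E\Big[\max_{\Sc}\sum_{v\notin\Sc}\log_2\frac1{q_v(X_v|X_{\Nb(v)})}\Big],
\end{equation}
where the maximum is over vertex covers.
\end{thm}
\begin{proof}
See Section~\ref{sec:cover}.
\end{proof}

\begin{cor}\label{cor:main}
Assume $m\geq3$ and a common crossover probability $p$.
\begin{enumerate}
\item[a)] $\tau h\leq\RSK\leq\RSK^{(2)}\leq\tau-1+h$.
\item[b)] If the neighbors of the leaves form a vertex cover $\Sc$, then $\RSK=R_\Sc$ for every $p$.
\item[c)] If the minimum vertex cover $\Sc$ is unique, then $\RSK=R_\Sc$ for all $p$ close enough to $1/2$.
\item[d)] $\RSK=\RSK^{(1)}$ if and only if every internal vertex is adjacent to a leaf.
\item[e)] $\RSK^{(1)}\leq(2-1/\tau)\RSK$. On the path with $2\tau+1$ vertices, $\RSK^{(1)}/\RSK^{(2)}\to2-1/\tau$ as $p\to1/2$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $\mathcal P$ be a matching. In~\eqref{eq:dual}, let $q_v$ be the law of $X_v$ given its partner if $v$ is matched, and given $X_{\Nb(v)}$ otherwise. Two partners contribute equal nonnegative terms of mean $h$, and at most one of them lies outside a vertex cover. Hence
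\begin{equation}\label{eq:match}
\RSK\geq(m-|\mathcal P|)h-\sum_{v\text{ unmatched}}g_v.
\end{equation}

a) By K\H{o}nig's theorem we may take $|\mathcal P|=\tau$, and $g_v\leq h$ gives the lower bound. The upper bound follows from Theorem~\ref{th:polar} and $H(X_\Sc)\leq|\Sc|$.

b) Match each vertex of $\Sc$ with an adjacent leaf. The right-hand side of~\eqref{eq:match} is then $R_\Sc$.

c) Let every $q_v$ be the true conditional law. As $p\to1/2$, every logarithm in~\eqref{eq:dual} tends to $1$ uniformly. For $p$ close to $1/2$, the minimum cover is therefore the maximizer for every source value.

d) If the condition holds, b) applies with $\Sc=\mathcal I$, and $R_{\mathcal I}=\iota h$. If an internal vertex $v$ is adjacent to no leaf, then $\mathcal I\setminus\{v\}$ is a vertex cover with rate $\iota h-g_v<\iota h$.

e) For a minimum cover $\Sc$, we have $m-1\geq\sum_{v\notin\Sc}|\Nb(v)|\geq m-\tau+|\mathcal I\setminus\Sc|$. Hence $\iota\leq2\tau-1$, with equality for the path with $2\tau+1$ vertices. Both claims now follow from a) and Theorem~\ref{th:one}.
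\end{proof}

\begin{ex}
For the path with five terminals, $\RSK^{(1)}=3H_b(p)$ and $\RSK=\RSK^{(2)}=H_b(p)+H_b(p\star p)$ for every $p$.
\end{ex}

\begin{rem}
As $p\to1/2$, Corollary~\ref{cor:main} gives $\RSK\to\tau$. Reduction to two terminals gives only the lower bound $h$. The bound based on Wyner common information~\cite{CMKZ} tends to zero, since the source becomes a mixture of a product distribution and a remainder of vanishing weight.
\end{rem}

\subsection{Analysis of the polar coding scheme: Proof of Theorem~\ref{th:polar}}\label{sec:anB}
\subsubsection{Key rate and communication rate}
The key rate is $|\Hc^c|/N\to1-h=C$. The first round has rate $|\Sc|h$. For $v\notin\Sc$ of degree $d$, we have $H(D_{v,2:d})=H(X_{\Nb(v)})-1=dh-g_v$. Since $\Hc\subset\Hc_{v,i}$, Terminal $v$ sends at rate $dh-g_v-(d-1)h=h-g_v$. The total is $mh-\sum_{v\notin\Sc}g_v$. This equals $H(X_\Sc)-C$, because $H(X_\M|X_\Sc)=\sum_{v\notin\Sc}g_v$.

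\subsubsection{Reliability}
If no earlier decoding has failed, each decoder receives the correct bits on its whole set $\Hc$ or $\Hc_{v,i}$, and the correct side information. No path has two consecutive vertices outside $\Sc$, so the decoded differences link every vertex of $\Sc$ to $s_0$. Hence $\mathbf P_e=O(N\delta_N)$.

\subsubsection{Perfect secrecy and key uniformity}
Each $F_s$ is a function of $F_{s_0}$ and the edge noises. Each $F_{v,i}$ is a function of the edge noises alone, even when a decoder fails. The vector $\X_{s_0}G_N$ is uniform and independent of the edge noises. Therefore $K$ is uniform and independent of $\F$.

\subsection{Non-interactive converse: Proof of Theorem~\ref{th:one}}\label{sec:one}
The upper bound is Proposition~\ref{prop:CBA}. For the lower bound, let non-interactive strategies achieve $(C-\epsilon,R_p)$. We show that $J=(\F,K_1)$ almost determines the observation of every internal vertex. Since $I_e=C$, inequality~\eqref{eq:flow} implies that for large $N$ and every edge $uw$,
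\begin{equation}\label{eq:tight}
\Delta_{uw}(\F)\leq2N\epsilon,\qquad I(\X_u;\X_w|J)\leq2N\epsilon.
\end{equation}

Let $v$ have two distinct neighbors $u$ and $w$. Let $\F'$ collect the messages sent from the side of $w$ with respect to the edge $vw$, and let $\F''$ collect the others. With one round, the messages form a transcript in any order. Listing $\F'$ first, Lemma~\ref{lem:tree}c) gives
$$I(\F';\X_v)=\Delta_{vw}(\F')\leq\Delta_{vw}(\F)\leq2N\epsilon.$$
Set $Z\triangleq(\F'',\X_u)$, so that $Z\to\X_v\to\X_w\to\F'$. Then
\begin{align*}
I(\X_v;\X_w|Z)&\stackrel{(a)}{\leq}I(\X_v;\F'|Z)+H(K_1|\F\X_u)+I(\X_v;\X_w|J\X_u)\\
&\stackrel{(b)}{\leq}I(\X_v;\F')+o(N)+I(\X_v;\X_w|J)\\
&\leq5N\epsilon,
\end{align*}
where $(a)$ is the chain rule, and $(b)$ uses the Markov chain above, \eqref{eq:fano}, and Lemma~\ref{lem:tree}a).

The noise of $vw$ is independent of $(\X_v,Z)$. Mrs.\ Gerber's lemma~\cite{WZ} therefore states that
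$$H(\X_w|Z)\geq NH_b\big(p\star H_b^{-1}(H(\X_v|Z)/N)\big),$$
whereas the previous bound gives $H(\X_w|Z)\leq N(h+5\epsilon)$. The map $x\mapsto H_b(p\star H_b^{-1}(x))$ is strictly increasing and equals $h$ at $0$. Hence $H(\X_v|Z)\leq N\zeta(\epsilon)$, where $\zeta(\epsilon)\to0$ as $\epsilon\to0$. By~\eqref{eq:tight},
$$H(\X_v|J)=H(\X_v|J\X_u)+I(\X_u;\X_v|J)\leq N(\zeta(\epsilon)+2\epsilon).$$
With~\eqref{eq:cost}, this gives $R_p+C\geq H(X_{\mathcal I})-\iota(\zeta(\epsilon)+2\epsilon)$. The internal vertices form a subtree, so $H(X_{\mathcal I})=1+(\iota-1)h$. Letting $\epsilon\to0$ yields $\RSK^{(1)}\geq\iota h$.

\subsection{Interactive converse: Proof of Theorem~\ref{th:cover}}\label{sec:cover}
\begin{lem}\label{lem:round}
Let $uw$ have crossover probability $p$, and let $J$ be a transcript with $I(X_u;X_w|J)\leq\epsilon$. One can append one message from $u$ and one from $w$ so that $uw$ is covered and $I(J;X_\M)$ grows by at most $\eta_p(\epsilon)$, where $\eta_p(\epsilon)\to0$ as $\epsilon\to0$. The same holds if each side of $uw$ is merged into a single terminal.
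\end{lem}
\begin{proof}
Given a value of $J$, the law $Q$ of $(X_u,X_w)$ is the original law multiplied by a function of $x_u$ and a function of $x_w$. It thus lies in the compact set of laws satisfying $p^2Q_{00}Q_{11}=(1-p)^2Q_{01}Q_{10}$. Since $p\neq1/2$, a product law in this set has a zero entry, and hence a deterministic marginal. By compactness, for each $\delta>0$ there is $c_\delta$ such that
$$\min(H_Q(X_u),H_Q(X_w))\leq\delta+c_\delta I_Q(X_u;X_w)$$
on this set. Let the endpoint with the smaller entropy under $Q$ announce its bit, while the other sends a constant. This costs at most $\eta_p(\epsilon)\triangleq\inf_\delta(\delta+c_\delta\epsilon)$.
\end{proof}

A covering transcript has $\Delta_e=C$ on every edge. Theorem~\ref{th:general} and $H(X_\M)-C=mh$ thus give ``$\leq$'' in~\eqref{eq:cover}. Conversely, the transcript $J'$ in~\eqref{eq:single} has $I(X_u;X_w|J')\leq2\epsilon$ on every edge, and appending messages preserves this. Applying Lemma~\ref{lem:round} to each edge gives a covering transcript $J''$ with
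\begin{equation}\label{eq:rounded}
R_p\geq mh-H(X_\M|J'')-m\epsilon-m\eta_p(2\epsilon).
\end{equation}
This proves~\eqref{eq:cover}. We note for later use that, if the strategies have $r$ rounds, each terminal $v\neq1$ sends at most $r+|\Nb(v)|$ messages in $J''$.

Finally, let $J$ be covering. The vertices whose bits are determined by $J=j$ form a vertex cover $\Sc(j)$. For $v\notin\Sc(j)$, the value $j$ determines $X_{\Nb(v)}$. Nonnegativity of divergence therefore gives
$$H(X_\M|J=j)\leq\sum_{v\notin\Sc(j)}\mathbb E\Big[\log_2\frac1{q_v(X_v|X_{\Nb(v)})}\,\Big|\,J=j\Big].$$
Maximizing over vertex covers inside the expectation and averaging over $j$ proves~\eqref{eq:dual}.

\subsection{An extension to unequal crossover probabilities}\label{sec:ext}
With unequal crossover probabilities, the bounds of Theorem~\ref{th:general} no longer coincide. We can still decide exactly when the whole tree costs no more than its weakest edge.

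\begin{thm}\label{th:unequal}
Consider a binary symmetric tree with arbitrary crossover probabilities in $(0,1/2)$. Let $ab$ be an edge whose crossover probability $p$ is largest. Then $\RSK\geq H_b(p)$, with equality if and only if there is $\theta\in[0,1]$ such that
\begin{equation}\label{eq:theta}
\theta H(X_v|X_a)+(1-\theta)H(X_v|X_b)\leq H_b(p)\quad\text{for all }v\in\M.
\end{equation}
\end{thm}
\begin{proof}
Assume~\eqref{eq:theta}. Let $J$ consist of a coin toss, followed by $X_a$ with probability $\theta$ and by $X_b$ otherwise. Then $I(J;X_\M)=1$ and $\Delta_{ab}(J)=C$. For any other edge $e$, with $v$ its endpoint farther from $ab$, we have $\Delta_e(J)=I(J;X_v)\geq C$. Theorem~\ref{th:general} gives $\RSK\leq1-C=H_b(p)$.

For the converse, let $(C-\epsilon,R_p)$ be achievable, and take $J$ from Lemma~\ref{lem:strategy}. Merge each side of $ab$ into one terminal and apply Lemma~\ref{lem:embed} to the resulting one-edge tree. For each original vertex $v$, the variable $W_t$ contains all earlier or all later samples of $X_v$. Hence $N\,I(J';X_v)\geq I(J;\X_v)$, which is at least $N(C-\epsilon)-o(N)$ by Lemma~\ref{lem:tree}c) and~\eqref{eq:flow}. For large $N$, Lemma~\ref{lem:round} then gives a transcript $J''$ that covers $ab$, with
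$$I(J'';X_\M)\leq R_p+C+2\epsilon+\eta_p(2\epsilon),\qquad H(X_v|J'')\leq H_b(p)+2\epsilon\quad\text{for all }v.$$

For each value $j$ of $J''$, choose $c(j)\in\{a,b\}$ and a bit $x(j)$ such that $J''=j$ implies $X_{c(j)}=x(j)$. The latter event has probability $1/2$ under the source, so
$$I(J'';X_\M)=1+\sum_j\mathbb P[J''=j]\;\mathbb D\big(p_{X_\M|J''=j}\,\big\|\,p_{X_\M|X_{c(j)}=x(j)}\big).$$
This proves $\RSK\geq1-C=H_b(p)$. If equality holds, we can let $\epsilon\to0$ and $R_p\to H_b(p)$, and the sum tends to zero. Set $\theta\triangleq\mathbb P[c(J'')=a]$. By Pinsker's inequality and continuity of entropy, $H(X_v|J'')$ differs from the left-hand side of~\eqref{eq:theta} by a vanishing amount. Any limit point of $\theta$ therefore satisfies~\eqref{eq:theta}.
\end{proof}

\begin{ex}
Consider the path with four terminals and crossover probabilities $q,p,q$, where $q<p$. Then $\RSK=H_b(p)$ if and only if $H_b(q)+H_b(p\star q)\leq2H_b(p)$. Neither $\theta=0$ nor $\theta=1$ satisfies~\eqref{eq:theta}. Proposition~\ref{prop:CBA} uses rate $H_b(p)+H_b(q)$.
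\end{ex}

\begin{ex}
Start from an edge $ab$ with crossover probability $p$. Attach to $a$ a number $k$ of two-edge paths with crossover probability $q$, where $q\star q\leq p$. Then $\theta=1$ gives $\RSK=H_b(p)$, while Proposition~\ref{prop:CBA} uses at least $H_b(p)+kH_b(q)$.
\end{ex}

\section{Model C: The Path with Six Terminals}\label{sec:C}
\subsection{Secret-key generation model}
Consider Model B on the path $1,2,\dots,6$ with a common crossover probability $p$. This is the shortest path to which Corollary~\ref{cor:main}b) does not apply. For $\lambda>0$ and $t\in(0,1]$, define
$$\phi_\lambda(t)\triangleq(1+\lambda t)\ln(1+\lambda t)-\lambda t\ln(\lambda t),\qquad D_\lambda(t)\triangleq2t^2\Big(\phi_\lambda(1)+\int_t^1\frac{\phi_\lambda(z)}{z^3}\,dz\Big).$$

\begin{thm}\label{th:six}
For this path, with $p\in(0,1/2)$ and $\kappa\triangleq p/(1-p)$,
$$\RSK=4H_b(p)-\frac{(1-p)^3}{\ln2}\big(D_\kappa(\kappa)+\kappa D_{1/\kappa}(\kappa)\big).$$
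Moreover, for every number of rounds $r\geq1$,
$$\RSK^{(r)}\geq\RSK+\frac{p^3(1-2p)^3}{12(r+2)^2}.$$
\end{thm}
\begin{proof}
See Section~\ref{sec:anC}.
\end{proof}

For $p=0.1$, the scheme of~\cite{CBA} uses about $1.876$ bits per sample, the best vertex cover in Theorem~\ref{th:polar} uses about $1.618$, and $\RSK\approx1.547$.

\subsection{Analysis: Proof of Theorem~\ref{th:six}}\label{sec:anC}
\begin{lem}\label{lem:pair}
Let $\lambda>0$ and $\kappa\in(0,1)$. Let two terminals observe bits $X$ and $Y$, where the values $00,10,01,11$ have probabilities $(1,\lambda\kappa,\lambda\kappa,\kappa^2)/\nu$ and $\nu$ is the normalizing constant. With entropy in nats, the supremum of $\nu H(XY|J)$ over covering transcripts is $D_\lambda(\kappa)$. If all but at most $\ell$ messages of a covering transcript are independent of $(X,Y)$ given the earlier messages, then
$$\nu H(XY|J)\leq D_\lambda(\kappa)-\frac{\lambda\kappa^2(1-\kappa)^3}{6(1+\lambda)\ell^2}.$$
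\end{lem}
\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

Let $J$ be a covering transcript for the path. Each of its values fixes $X_1$ or $X_2$, so $I(J;X_1X_2)\geq1$ and $H(X_1X_2|J)\leq h$. The same holds for $(X_5,X_6)$. Hence
\begin{equation}\label{eq:six}
H(X_\M|J)\leq2h+H(X_3X_4|JX_2X_5).
\end{equation}
Equality holds if Terminals $2$ and $5$ first announce their bits and only Terminals $3$ and $4$ speak afterwards.

Given $(X_2,X_5)$, the variables $X_1$, $(X_3,X_4)$, and $X_6$ are independent. Under this conditioning, $J$ is thus a covering transcript for the pair $(X_3\oplus X_2,X_4\oplus X_5)$, in which only the messages of Terminals $3$ and $4$ depend on the pair. The joint probabilities of this pair with the events $X_2=X_5$ and $X_2\neq X_5$ are, respectively,
$$(1-p)^3(1,\kappa^2,\kappa^2,\kappa^2)\qquad\text{and}\qquad(1-p)^3\kappa\,(1,1,1,\kappa^2).$$
These are the laws of Lemma~\ref{lem:pair} with $\lambda=\kappa$ and $\lambda=1/\kappa$. Together with~\eqref{eq:cover} and~\eqref{eq:six}, the lemma gives the formula for $\RSK$.

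With $r$ rounds, Terminals $3$ and $4$ send at most $\ell=2r+4$ messages in the transcript of~\eqref{eq:rounded}. By Lemma~\ref{lem:pair}, and since $\kappa/(1+\kappa)=p$,
$$\RSK^{(r)}-\RSK\geq\frac{(1-p)^3}{\ln2}\cdot\frac{\kappa^2(1-\kappa)^3}{6\ell^2}\cdot2p\geq\frac{p^3(1-2p)^3}{12(r+2)^2}.$$

\section{Conclusion}
On binary symmetric trees with a common crossover probability, the communication of the polar scheme of~\cite{CBA} cannot be reduced without interaction, once its root is internal. With interaction it can be reduced by a factor that approaches two but never reaches it. The optimum is the least information cost of revealing a vertex cover, minus the key rate. For several families of trees a fixed cover is best, and two rounds of polar coding suffice. For the path with six terminals, no bounded number of rounds is optimal.

For edges with unequal mutual informations, we have not closed the gap in Theorem~\ref{th:general} beyond the case of equality in Theorem~\ref{th:unequal}. In addition, the scheme of Section~\ref{sec:schemeA} uses random codes, and we have not given a low-complexity version of it.

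\appendices
\section{Proof of Lemma~\ref{lem:det}}\label{app:det}
We use the strong functional representation lemma~\cite[Th.~1]{LE}. For finite-valued $(X,M)$, it provides a finite-valued $\Omega$ independent of $X$ such that $M$ is a function of $(X,\Omega)$ and $H(M|\Omega)\leq I(X;M)+\log_2(I(X;M)+1)+4$.

For each $k$ and each value of $M_{1:k-1}^{1:b}$, apply this result to the conditional law of $(X_{v_k}^{1:b},M_k^{1:b})$. Take the resulting variables to be independent of each other and of the source, and let $\Omega$ collect them. This defines a deterministic transcript $(\Omega,\widetilde J)$ for which $(X_\M^{1:b},\widetilde J)$ has the law of $(X_\M^{1:b},J^{1:b})$. By the chain rule and Jensen's inequality,
$$H(\widetilde J|\Omega)\leq b\sum_kI(M_k;X_{v_k}|M_{1:k-1})+O(\log b)=bI(J;X_\M)+O(\log b).$$
It follows that $I(X_\M^{1:b};\Omega|\widetilde J)=H(\widetilde J|\Omega)-bI(J;X_\M)=O(\log b)$. For every edge $uw$, we then have
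$$I(X_u^{1:b};X_w^{1:b}|\widetilde J\Omega)\leq I(X_u^{1:b};X_w^{1:b}|\widetilde J)+I(X_\M^{1:b};\Omega|\widetilde J)=bI(X_u;X_w|J)+O(\log b).$$
Taking $b$ large proves the lemma.

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
Let $w(x,y)\triangleq1$ if $x=y$ and $w(x,y)\triangleq\lambda$ otherwise. A \emph{state} is a pair $(f,g)$ of nonzero vectors in $\mathbb R_+^2$, and it represents the measure $\mu(x,y)=f_xg_yw(x,y)$. The initial state is $f=g=(1,\kappa)$. A message of the first terminal splits $f$ into a sum of vectors, one for each value of the message. A message of the second terminal splits $g$ in the same way. A message that is independent of the pair splits a vector into multiples of itself. The quantity $\nu H(XY|J)$ is the sum, over the final states, of the mass of $\mu$ times the entropy of its normalization.

\subsection{Achievability}
Take $\kappa=t_0<t_1<\dots<t_n=1$ and $\theta_i\triangleq t_i/t_{i+1}$. In step $i\in\llbracket0,n-1\rrbracket$, the two terminals speak in turn. If the bit of the speaker is $0$, then with probability $1-\theta_i$ it announces this bit and ends the protocol. In all other cases it passes. This realizes the split $(1,t_i)=(1-\theta_i)(1,0)+\theta_i(1,t_{i+1})$. If the protocol has not ended after $n$ steps, the first terminal announces $X$.

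The value $V_i$ obtained from the state $f=g=(1,t_i)$ satisfies $V_n=2\phi_\lambda(1)$ and
$$V_i=(1-\theta_i)\phi_\lambda(t_i)+\theta_i(1-\theta_i)\phi_\lambda(t_{i+1})+\theta_i^2V_{i+1}.$$
Dividing by $t_i^2$ and summing over $i$ gives
$$\frac{V_0}{\kappa^2}=2\phi_\lambda(1)+\sum_i(t_{i+1}-t_i)\frac{\phi_\lambda(t_i)+\theta_i\phi_\lambda(t_{i+1})}{t_i^2t_{i+1}}.$$
Hence $V_0\to D_\lambda(\kappa)$ as the mesh tends to zero.

\subsection{A concave potential}
For $\rho>0$, let $\psi_\rho(t)\triangleq(D_\rho(t)-\phi_\rho(t))/t$. Differentiation gives $D_\rho'=2\psi_\rho$, and therefore
\begin{equation}\label{eq:ode}
t\psi_\rho'=\psi_\rho-\phi_\rho',\qquad t\psi_\rho''=-\phi_\rho''=\frac{\rho}{t(1+\rho t)}.
\end{equation}
Also $\psi_\rho(1)=\phi_\rho(1)$, $\phi_\rho'(1)=\rho\ln(1+1/\rho)$, and $\psi_\rho'(1)=\ln(1+\rho)$.

Define a symmetric function on $[0,1]^2$ by $\omega_\rho(s,t)\triangleq\phi_\rho(t)+s\psi_\rho(t)$ for $s\leq t$, with $\omega_\rho(0,0)\triangleq0$. For fixed $s>0$, it is affine in $t$ on $[0,s]$, with slope $\psi_\rho(s)$. By~\eqref{eq:ode}, its slope is continuous at $t=s$. For all $0\leq s<t$, \eqref{eq:ode} also gives
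\begin{equation}\label{eq:curv}
-\partial_t^2\omega_\rho(s,t)=\frac{\rho\,(t-s)}{t^2(1+\rho t)}\geq\frac{\rho}{1+\rho}(t-s).
\end{equation}
Thus $\omega_\rho$ is concave in each variable.

For a state $(f,g)$, let $x^*$ and $y^*$ index largest entries of $f$ and $g$. Put $s\triangleq f_{1-x^*}/f_{x^*}$, $t\triangleq g_{1-y^*}/g_{y^*}$, and $c\triangleq\mu(x^*,y^*)$. Let $\rho\triangleq\lambda$ if $x^*=y^*$, and $\rho\triangleq1/\lambda$ otherwise. The four masses of $\mu$ are then $c(1,\rho s,\rho t,st)$. Define
$$\Phi(f,g)\triangleq c\,\omega_\rho(s,t),$$
and let $\Phi$ vanish when $f$ or $g$ is zero. We compare it with the bilinear function
$$\Lambda(f,g)\triangleq\sum_{x,y}\mu(x,y)\ln\frac{1+\lambda}{w(x,y)}=c\big[(1+st)\ln(1+\rho)+\rho(s+t)\ln(1+1/\rho)\big].$$
At $t=1$, the bracket and $\omega_\rho$ have the same value $(1+s)\phi_\rho(1)$ and the same derivative $\phi_\rho'(1)+s\psi_\rho'(1)$ in $t$. The same is true with $s$ and $t$ exchanged. In particular, $\Phi$ does not depend on how ties are broken.

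For fixed $f$, the homogeneous function $\Phi(f,\cdot)$ is concave on each of the cones $g_0\geq g_1$ and $g_1\geq g_0$. Both pieces are tangent to $\Lambda(f,\cdot)$ on the common ray. Hence $\Phi(f,\cdot)$ is concave on $\mathbb R_+^2$, and by symmetry so is $\Phi(\cdot,g)$.

By concavity and homogeneity, no split increases the sum of $\Phi$ over the current states. In a final state of a covering transcript, $s=0$ or $t=0$, and $\Phi$ equals mass times entropy. Therefore $\nu H(XY|J)$ equals the initial potential $\omega_\lambda(\kappa,\kappa)=D_\lambda(\kappa)$ minus the total loss of potential over all splits. This loss is nonnegative, which proves the first claim.

\subsection{Loss with a bounded number of messages}
For a state with $f_1g_1>0$, set $u(f,g)\triangleq\min\{1,\max(f_1/f_0,g_1/g_0)\}$, where a ratio with zero denominator is infinite. Let $\alpha\triangleq\lambda/(6(1+\lambda))$. Suppose that $u\triangleq u(f,g)<1$ and that the second terminal speaks. Let $E$ be the linear function tangent to $\Phi(f,\cdot)$ at $g$, minus $\Phi(f,\cdot)$. It is nonnegative, convex, and homogeneous. The loss of the split is the sum of $E(g')$ over its parts $g'$.

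By Taylor's formula and~\eqref{eq:curv}, for $t'\in[u,1]$,
$$E(1,t')\geq f_0\frac{\lambda}{1+\lambda}\int_u^{t'}(t'-z)(z-u)\,dz=\alpha f_0(t'-u)^3.$$
The nonnegative convex function $E(\cdot,1)$ vanishes at $g_0/g_1>1$, so $E(y,1)\geq E(1,1)$ for $y\in[0,1]$. Since $f_0\geq f_1$, these two bounds show that every part with $g_1'>0$ satisfies
$$E(g')\geq\alpha f_1g_1'\big([u(f,g')-u(f,g)]^+\big)^3.$$
The resulting bound on the loss is trivial when $u=1$, and it holds symmetrically when the first terminal speaks.

The ratio $f_1g_1'/\kappa^2$ is the probability of reaching the state $(f,g')$ given $X=Y=1$. On that event, $u$ starts at $\kappa$. It ends at $1$, because the final state has $f_0=0$ or $g_0=0$. At most $\ell$ messages change $u$, so by convexity the cubes of its positive increments add up to at least $(1-\kappa)^3/\ell^2$. The total loss is therefore at least $\alpha\kappa^2(1-\kappa)^3/\ell^2$, which completes the proof.

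\end{document}
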